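\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\ii}{\mathrm i}
\newcommand{\eps}{\varepsilon}

\title{Distributed adaptive stabilization beyond diagonal dominance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study uncertain systems under a diagonal feedback gain whose entries follow the local laws $\dot k_i=c_i|x_i|^{p_i}$. Sun, Rantzer, Li and Robertsson treated linear systems whose input matrix $B$ is an H-matrix with positive diagonal. We assume only that $B$ is diagonally stable. If the gain multiplies $B$ from the left, the state converges to zero for all exponents when the drift is linearly bounded, and for sufficiently large exponents when it has polynomial growth. The transient bound is independent of the initial gains. If the gain multiplies $B$ from the right, the state converges to zero for linearly bounded drifts, possibly with stable internal dynamics, provided that all $p_i\le4$. This threshold is exact: for each $p>4$ we construct a diagonally stable $B$ for which a solution escapes in finite time. In both convergence results all gains converge when the exponents are equal. With unequal exponents a gain can diverge even for $B=I$, which corrects the earlier theorem. The main tool is a bound on peaking that is uniform over all nondecreasing updating functions.
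\end{abstract}

\section{Background and motivations}

\subsection{Adaptive stabilization with diagonal gains}

Byrnes and Willems \cite{BW} proved that the feedback $u=-ky$, $\dot k=|y|^2$, stabilizes every square minimum-phase linear plant whose high-frequency gain has its spectrum in the open right half-plane; see also \cite{Il}. This controller needs all the outputs. Sun, Rantzer, Li and Robertsson \cite{SRLR} gave each channel its own gain and considered
\[
\dot x=(A-KB)x\quad\text{and}\quad\dot x=(A-BK)x,\qquad K=\operatorname{diag}(k_1,\dots,k_n),
\]
with
\begin{equation}\label{power}
\dot k_i=c_i|x_i|^{p_i},\qquad c_i>0,\quad k_i(0)>0 .
\end{equation}
Their main results \cite[Theorems 3 and 5]{SRLR} assume that $p_i\ge1$ and that $B$ is an H-matrix with positive diagonal. They assert that solutions are global, that $x(t)\to0$, and that all gains converge.

Sun \cite{Sun} later used the H-matrix condition for minimum-phase plants with prescribed gains, leaving adaptation for future work. Weaker conditions are available for constant gains; see \cite{KK} and the recent characterization of robust D-stability in \cite{CS}. For the law \eqref{power}, the results known to us outside the H-matrix class rely on symmetry, as in synchronization over undirected graphs \cite[Section 5]{SRLR}.

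\subsection{Problem formulation}

Let $x=(x_1,\dots,x_n)$ with $x_i\in\R^d$. An $n\times n$ matrix acts on $x$ through its Kronecker product with $I_d$; the setting of \cite{SRLR} is $d=1$. We consider
\begin{align}
\dot x&=f(t,x)-KBx, &&\text{System (I)},\label{I}\\
\dot x&=f(t,x,\xi)-BKx,\qquad \dot\xi=A_0\xi+f_0(t,x), &&\text{System (II)},\label{II}
\end{align}
with the updating law
\begin{equation}\label{law}
\dot k_i=\phi_i(|x_i|),\qquad k_i(0)>0 .
\end{equation}
The following assumptions hold throughout.
\begin{itemize}
\item The unknown maps $f$ and $f_0$ are continuous.
\item In System (II), $A_0$ is Hurwitz and $|f|+|f_0|\le\ell_0(|x|+|\xi|)$, $|f_0|\le\ell_0|x|$ for an unknown constant $\ell_0$. The internal state $\xi$ may be absent.
\item Each $\phi_i$ is continuous and nondecreasing, with $\phi_i(0)=0$ and $\phi_i(r)>0$ for $r>0$.
\end{itemize}
We say that \eqref{law} has \emph{orders} $p_1,\dots,p_n>0$ if each $\phi_i(r)/r^{p_i}$ is bounded above and away from zero for small $r>0$. Our convergence results apply to every maximal solution, so uniqueness is not needed.

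\subsection{Motivation: strongly coupled channels}

Diagonal dominance excludes strong couplings even when they are skew-symmetric. For instance,
\begin{equation}\label{skew}
B=\begin{bmatrix}1&a\\-a&1\end{bmatrix}
\end{equation}
is an H-matrix only for $|a|<1$, although $B+B^T=2I$. For constant gains such a matrix is handled by the familiar Lyapunov function $\sum_i|x_i|^2/k_i$. That function gives no bound on $x$ when the gains grow without bound.

The difficulty is real. Take \eqref{skew} with $a>1$ in System (I), and raise $k_1$ and $k_2$ in turn so that each far exceeds the other. The state then follows the divergent Gauss--Seidel iteration $x_1\leftarrow-ax_2$, $x_2\leftarrow ax_1$. A bound on the state must therefore use how the gains depend on it.

\subsection{Contributions and paper organization}

We replace the H-matrix condition by the strictly weaker condition of diagonal stability.
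\begin{itemize}
\item In System (I), the state converges to zero for all exponents in \eqref{power} if $f$ is linearly bounded. If $|f|\le\ell_0(|x|+|x|^q)$ with $q>1$, it suffices that $p_i>2(q-1)$, and this bound is sharp (Theorem~\ref{thI}, Remark~\ref{growth}). For $2\times2$, symmetric and tridiagonal $B$, diagonal stability is also necessary if all $A$ and all $c_i$ are to be covered (Theorem~\ref{nec}).
\item In System (II), the state converges to zero if all $p_i\le4$ (Theorem~\ref{thII}). For every $p>4$, some diagonally stable $B$ permits finite escape (Theorem~\ref{escape}). For H-matrices with positive diagonal no restriction on the exponents is needed.
\item In these convergence results, the gains with the largest exponent converge. The others need not, even for $B=I$ (Example~\ref{ex}). Thus part (iii) of \cite[Theorems 3 and 5]{SRLR} is false as stated, and we prove it for equal exponents. The argument in \cite{SRLR} does not cover the case in which some gains stay small while others diverge.
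\end{itemize}
Section~2 develops the estimates. Sections~3 and~4 treat Systems (I) and (II), Section~5 gives an application to synchronization, and Section~6 concludes. Two proofs are deferred to the Appendix.

\section{Definitions and preliminaries}

\subsection{Notations}

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the induced matrix norm, $r_+=\max\{r,0\}$, and $B\circ G$ for the entrywise product. Subscripts that are index sets denote subvectors and submatrices. A correlation matrix is a symmetric positive semidefinite matrix with unit diagonal. The letter $C$ denotes positive constants that may change from line to line.

\subsection{Diagonally stable matrices, H-matrices and P-matrices}

\begin{definition}
A real matrix $B$ is \emph{diagonally stable} if $PB+B^TP\succ0$ for some $P=\operatorname{diag}(\gamma_1,\dots,\gamma_n)\succ0$. It is a \emph{P-matrix} if all its principal minors are positive. It is an \emph{H-matrix with positive diagonal} if there are $\alpha_i>0$ with
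\begin{equation}\label{H}
\alpha_jb_{jj}>\sum_{i\ne j}\alpha_i|b_{ij}|\qquad\text{for all }j .
\end{equation}
\end{definition}

The last definition agrees with the usual one by \cite[Theorem 1]{SRLR}. For diagonally stable $B$ we scale $P$ so that
\begin{equation}\label{acc}
x^TPBx\ge2|x|^2\qquad\text{for all }x .
\end{equation}
Every principal submatrix inherits \eqref{acc} and is therefore invertible. We use the following known facts.

\begin{lemma}\label{facts}
\begin{enumerate}
\item[(a)] An H-matrix with positive diagonal is diagonally stable, and a diagonally stable matrix is a P-matrix \cite{BBP,HS}.
\item[(b)] A P-matrix is diagonally stable if it is symmetric, or if its undirected graph is a forest \cite{BH}.
\item[(c)] $B$ is diagonally stable if and only if $B\circ G$ is a P-matrix for every correlation matrix $G$ \cite{Kr}.
\end{enumerate}
\end{lemma}

\subsection{A uniform bound on peaking}

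\begin{definition}
Let $k$ be a positive nondecreasing $C^1$ function on $[0,T]$, and let $v:[0,T]\to\R^d$ be $C^1$. We call $k$ \emph{compatible} with $v$ if either $\dot k=\phi(|v|)$ for some nondecreasing $\phi$, or $k(T)\le2k(0)$.
\end{definition}

The next lemma is where the form of the updating law enters. Its bound involves only the final gain.

\begin{lemma}\label{pass}
Let $k$ be compatible with $v$, let $|v(0)|\le\mu$, and let $|v|\le M$ on $[0,T]$. Put $\psi=\frac12(|v|^2-\mu^2)_+$. Then for every $\lambda>0$,
\[
\int_0^Te^{-\lambda(T-t)}\frac{\dot\psi}{k}\,dt\ge-\frac{M^2}{k(T)} .
\]
\end{lemma}

\begin{proof}
Put $\omega=e^{-\lambda(T-t)}/k$. Since $\psi(0)=0$ and $\psi\ge0$, integration by parts reduces the claim to $\int_0^T\psi\dot\omega\le M^2/k(T)$. If $k(T)\le2k(0)$, this follows from $\psi\le M^2/2$ and $\dot\omega\le\lambda e^{-\lambda(T-t)}/k(0)$.

Suppose that $\dot k=\phi(|v|)$. The sign of $\dot\omega$ is that of $\lambda k-\dot k$. Define
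\[
m(t)=\sup\{\psi(t'):\ t'\le t,\ \dot\omega(t')>0\},\qquad\sup\emptyset=0 .
\]
If $\dot\omega(t)>0$, then $\psi(t)\le m(t)$. If $\dot\omega(t)<0$, then every $t'\le t$ with $\dot\omega(t')>0$ satisfies
\[
\phi(|v(t)|)>\lambda k(t)\ge\lambda k(t')>\phi(|v(t')|).
\]
Hence $|v(t)|>|v(t')|$, and so $\psi(t)\ge m(t)$. In all cases $\psi\dot\omega\le m\dot\omega$.

The function $m$ is nondecreasing, so each set $\{m>y\}$ is empty or an interval ending at $T$. As $\omega>0$, we obtain
\[
\int_0^Tm\dot\omega\,dt=\int_0^{M^2/2}\int_{\{m>y\}}\dot\omega\,dt\,dy\le\frac{M^2}{2}\,\omega(T)=\frac{M^2}{2k(T)} .\qedhere
\]
\end{proof}

\begin{theorem}[No peaking]\label{peak}
For all $n$ and $L\ge1$ there is $\Gamma=\Gamma(n,L)\ge1$ with the following property. Let $\mu>0$. On $[0,T]$, let $v_1,\dots,v_n$ be $C^1$ and $u_1,\dots,u_n$ continuous, with values in $\R^d$, and let $k_i$ be compatible with $v_i$. Suppose that
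\begin{gather}
|v_i(0)|\le\mu,\qquad \dot v_i=k_iu_i\ \text{ whenever }|v_i|>\mu,\label{h1}\\
|u|\le L(|v|+\mu),\qquad v^Tu\le-|v|^2/L+L\mu^2 .\label{h2}
\end{gather}
Then $|v|\le\Gamma\mu$ on $[0,T]$.
\end{theorem}

Step 1 below adapts the hole-filling device of elliptic regularity theory \cite{Wi}. Sorting gains by their limiting ratios, as in Step 4, is also used in the study of D-stability \cite{CS}.

\begin{proof}
Constants depend only on $n$ and $L$. Put $\rho=|v|+\mu$. After shortening the interval, we may assume that $M=\rho(T)$ is the maximum of $\rho$. Extend $v$ by $v(t)=v(0)$ for $t<0$, and set
\[
G(s)=\int_{T-s}^T\rho^2\,dt,\qquad\kappa_i=k_i(T),\qquad a_i=\frac{(|v_i(T)|-\mu)_+}{M}\in[0,1].
\]
For $\nu\ge\mu$ let $\psi_i^\nu=\frac12(|v_i|^2-\nu^2)_+$. By \eqref{h1}, $\dot\psi_i^\nu/k_i=v_i^Tu_i\mathbf 1_{\{|v_i|>\nu\}}$ almost everywhere on $[0,T]$. For any index set $F$ it follows that
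\[
\sum_{i\in F}\frac{\dot\psi_i^\nu}{k_i}\le v^Tu+L\rho\Big(n\nu+\sum_{i\notin F}|v_i|\Big).
\]
By \eqref{h2}, $v^Tu\le-\rho^2/(2L)+2L\mu^2$. Young's inequality then gives
\begin{equation}\label{star}
\rho^2+4L\sum_{i\in F}\frac{\dot\psi_i^\nu}{k_i}\le C\Big(\nu^2+\sum_{i\notin F}|v_i|^2\Big).
\end{equation}

\emph{Step 1: growth of $G$.} Fix $t_0\in[0,T]$, and take $\nu=\rho(t_0)$ and $F=\{1,\dots,n\}$. Then $\psi_i^\nu(t_0)=0$, so
\[
\int_{t_0}^T\frac{\dot\psi_i^\nu}{k_i}=\frac{\psi_i^\nu(T)}{k_i(T)}+\int_{t_0}^T\frac{\psi_i^\nu\dot k_i}{k_i^2}\ge0 .
\]
Integrating \eqref{star} yields $G(T-t_0)\le C(T-t_0)\rho(t_0)^2$. We may take $C\ge1$, and then the same inequality holds for $t_0<0$. Thus $sG'(s)\ge\alpha G(s)$ with $\alpha=1/C$, and $s^{-\alpha}G(s)$ is nondecreasing on $(0,\infty)$.

\emph{Step 2: a lower bound.} The function $(|v_j|-\mu)_+$ has Lipschitz constant $L\kappa_jM$ on $(-\infty,T]$. Hence $\rho\ge a_jM/2$ on the interval of length $a_j/(2L\kappa_j)\le1/\kappa_j$ ending at $T$. This gives $G(1/\kappa_j)\ge a_j^3M^2/(8L\kappa_j)$. For $0<\theta\le1$ and $\lambda=\theta\kappa_j$, Step 1 implies
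\begin{equation}\label{low}
\lambda G(1/\lambda)\ge\theta^{1-\alpha}a_j^3M^2/(8L).
\end{equation}

\emph{Step 3: an upper bound.} Multiply \eqref{star}, with $\nu=\mu$, by $\lambda e^{-\lambda(T-t)}$ and integrate over $[0,T]$. For $i\in F$ use Lemma~\ref{pass}. For $i\notin F$ use $|v_i(t)|\le\mu+Ma_i+L\kappa_iM(T-t)$. Since $\rho\le C\mu$ for $t\le0$, we get
\[
\frac{\lambda G(1/\lambda)}{e}\le\lambda\int_{-\infty}^Te^{-\lambda(T-t)}\rho^2\,dt
\le C\mu^2+CM^2\Big[\sum_{i\in F}\frac{\lambda}{\kappa_i}+\sum_{i\notin F}\Big(a_i^2+\frac{\kappa_i^2}{\lambda^2}\Big)\Big].
\]
Together with \eqref{low}, this shows that for all $j$, $F$ and $\theta\in(0,1]$,
\begin{equation}\label{both}
\theta^{1-\alpha}a_j^3\le C\Big[\frac{\mu^2}{M^2}+\theta\sum_{i\in F}\frac{\kappa_j}{\kappa_i}+\sum_{i\notin F}\Big(a_i^2+\frac{\kappa_i^2}{\theta^2\kappa_j^2}\Big)\Big].
\end{equation}

\emph{Step 4: compactness.} If no $\Gamma$ exists, there is a sequence of examples with $\mu/M\to0$, and hence $\sum_ia_i^2\to1$. Pass to a subsequence along which the ordering of the $\kappa_i$ is fixed, each $a_i$ has a limit $a_i^*$, and all ratios of the $\kappa_i$ converge in $[0,\infty]$. Among the indices with $a_j^*>0$, choose $j$ with the smallest $\kappa_j$.

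Let $r_i=\lim\kappa_i/\kappa_j$ and $F=\{i:r_i>0\}$. For $i\notin F$ we have $a_i^*=0$ by the choice of $j$. For fixed $\theta$, the limit of \eqref{both} is therefore
\[
\theta^{1-\alpha}(a_j^*)^3\le C\theta\sum_{i\in F}r_i^{-1}.
\]
This is false for small $\theta$.
\end{proof}

\subsection{Convergence of global solutions}

The following result, proved in the Appendix, reduces stabilization to the exclusion of escape.

\begin{proposition}\label{conv}
Let $B$ be diagonally stable. Consider a solution on $[0,\infty)$ of System (I) or (II) with the law \eqref{law}, and set $\xi=0$ in System (I). Suppose that $|f|\le C(|x|+|\xi|)$ along this solution. Then:
\begin{enumerate}
\item[(a)] $x(t)\to0$ and $\xi(t)\to0$.
\item[(b)] If the law has orders $p_i$ and $\bar p=\max_ip_i$, then $|x|+|\xi|\in L^{\bar p}(0,\infty)$. Each $k_i$ with $p_i=\bar p$ has a finite limit, and the other gains satisfy $k_i(t)=o(t^{1-p_i/\bar p})$.
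\end{enumerate}
\end{proposition}

\section{Distributed adaptive stabilization: System (I) case}

\subsection{Stabilization under diagonal stability}

\begin{theorem}\label{thI}
Let $B$ be diagonally stable. Suppose that $|f(t,x)|\le\ell(|x|)|x|$ for a positive nondecreasing function $\ell$, and that
\begin{equation}\label{gr}
\lim_{r\to\infty}\frac{\phi_i(r)}{\ell(cr)^2}=\infty\qquad\text{for all }i\text{ and all }c\ge1 .
\end{equation}
Then every maximal solution of \eqref{I}, \eqref{law} has the following properties.
\begin{enumerate}
\item[(i)] It is defined on $[0,\infty)$, and $\sup_t|x(t)|\le\Gamma_B\max\{|x(0)|,R_0\}$. Here $\Gamma_B$ depends only on $B$, and $R_0$ depends only on $B$, $\ell$ and the $\phi_i$.
\item[(ii)] $x(t)\to0$.
\item[(iii)] If the law has orders $p_i$, the conclusions of Proposition~\ref{conv}(b) hold. In particular, all gains converge when the orders are equal.
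\end{enumerate}
\end{theorem}

For $f=Ax$ the function $\ell$ is constant, so \eqref{gr} holds for every law \eqref{power} with $p_i>0$.

\begin{proof}
Put $\bar\gamma=\max_i\gamma_i$, $L=1+\|PB\|$, $\Gamma=\Gamma(n,L)$ and $b=3\Gamma(1+\bar\gamma\|B\|)$. By \eqref{gr} there is $R_0>0$ such that
\[
\phi_i(R)\ge b\bar\gamma\,\ell(3\Gamma R)^2\qquad\text{for all }i\text{ and all }R\ge R_0 .
\]
Let $R=\max\{|x(0)|,R_0\}$, $\ell_R=\ell(3\Gamma R)$ and $\bar k=\bar\gamma\ell_R$. Suppose that $|x|$ reaches $3\Gamma R$, and let $T$ be the first such time. Then $|f|\le\ell_R|x|$ on $[0,T]$.

We claim that on this interval
\begin{equation}\label{claim}
|x_i(t)|>2R\quad\Longrightarrow\quad k_i(t)\ge\bar k .
\end{equation}
Otherwise $k_i<\bar k$ on $[0,t]$, so $|\dot x_i|\le b\ell_RR$ there. To pass from $R$ to $2R$, the quantity $|x_i|$ must then spend a time of at least $1/(b\ell_R)$ at or above $R$. This gives $k_i(t)\ge\phi_i(R)/(b\ell_R)\ge\bar k$, a contradiction.

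Now define
\[
u_i=\gamma_i\Big(\frac{f_i}{\max\{k_i,\bar k\}}-(Bx)_i\Big).
\]
By \eqref{claim}, $\dot x_i=(k_i/\gamma_i)u_i$ whenever $|x_i|>2R$. The choice of $\bar k$ and \eqref{acc} give $|u|\le L|x|$ and $x^Tu\le-|x|^2$. The gain $k_i/\gamma_i$ is compatible with $x_i$. Theorem~\ref{peak}, with $\mu=2R$, yields $|x(T)|\le2\Gamma R$, which is a contradiction.

Hence $|x|<3\Gamma R$ on the whole interval of existence. The derivatives $\dot k_i$ are then bounded, so the solution is global. This proves (i) with $\Gamma_B=3\Gamma$. Since $|f|\le\ell_R|x|$ along the solution, Proposition~\ref{conv} gives (ii) and (iii).
\end{proof}

\begin{remark}\label{growth}
If $|f|\le\ell_0(|x|+|x|^q)$ with $q>1$, then \eqref{power} satisfies \eqref{gr} when all $p_i>2(q-1)$. The single law $\dot k_i=e^{|x_i|^2}-1$ works for all $\ell_0$ and $q$, and makes all gains converge.

The bound on $p_i$ is sharp. Consider $\dot x=a|x|^{q-1}x-kx$, $\dot k=|x|^p$, with $p\le2(q-1)$, $a>0$ and $a^2(q-1)>4$. Put $w=|x|^{q-1}$. In the region $\{w\ge1,\ k\le aw/2\}$ we have $\dot w\ge(q-1)aw^2/2$ and $\dot k\le w^2$. The region is thus invariant, and $w$ escapes in finite time.
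\end{remark}

\subsection{Necessity of the matrix condition}

Let $d=1$ and fix $p>0$. Call $B$ \emph{$p$-stabilizing} if, for all $A$ and all $c_i>0$, every maximal solution of $\dot x=(A-KB)x$, $\dot k_i=c_i|x_i|^p$, with positive initial gains is global and satisfies $x(t)\to0$.

\begin{theorem}\label{nec}
\begin{enumerate}
\item[(i)] Every $p$-stabilizing matrix is a P-matrix.
\item[(ii)] If $B$ is symmetric or its undirected graph is a forest, then $B$ is $p$-stabilizing if and only if it is diagonally stable. This includes all $2\times2$ and all tridiagonal matrices.
\item[(iii)] An arbitrary $B$ is diagonally stable if and only if $B\circ G$ is $p$-stabilizing for every correlation matrix $G$.
\end{enumerate}
\end{theorem}

\begin{proof}
If $B$ is not a P-matrix, some principal submatrix has a real eigenvalue $-\sigma\le0$. Extend a corresponding real eigenvector by zeros to a vector $w$, with support $J$. Then $(Bw)_i=-\sigma w_i$ for $i\in J$. Take $A=B$ and $c_i=|w_i|^{-p}$ for $i\in J$, and let
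\[
\dot r=\sigma\kappa r,\qquad\dot\kappa=r^p,\qquad r(0)=1,\quad\kappa(0)=0 .
\]
Then $x=rw$, with $k_i=1+\kappa$ for $i\in J$ and $k_i=1$ otherwise, is a solution. Since $r\ge1$, this proves (i).

Part (ii) follows from (i), Lemma~\ref{facts}(b) and Theorem~\ref{thI}. For (iii), note that $P(B\circ G)+(B\circ G)^TP=(PB+B^TP)\circ G$. By the Schur product theorem, $B\circ G$ inherits diagonal stability, so Theorem~\ref{thI} applies. The converse follows from (i) and Lemma~\ref{facts}(c).
\end{proof}

\subsection{Examples with unequal exponents}

Both examples have $B=I$, so they apply to Systems (I) and (II) alike. The first uses a solution whose limiting gains are only marginally stabilizing. Limit gains that fail to be exponentially stabilizing were studied for scalar adaptive gains by Townley \cite{To}.

\begin{example}\label{ex}
The system
\begin{align*}
\dot x_1&=(1-k_1)x_1-x_2,&\dot x_2&=x_1+(1-k_2)x_2,&\dot x_3&=x_1-k_3x_3,\\
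\dot k_1&=x_1^2,&\dot k_2&=28x_2^2,&\dot k_3&=|x_3|
\end{align*}
satisfies the hypotheses of \cite[Theorems 3 and 5]{SRLR}. We show that it has a solution with $k_3(t)\to\infty$.

For $x_1>0$ put $y_i=1-k_i$, $w=x_2/x_1$, $Q=-\dot w/x_1^2$ and $\sigma=(w-y_1)/x_1$. Differentiation gives
\begin{align*}
\dot x_1&=-\sigma x_1^2,&\dot w&=1+(y_2-y_1)w+w^2,\\
\dot\sigma&=x_1(\sigma^2-Q+1),&\dot Q&=(y_2-3y_1+4w)Q+(28w^2-1)w .
\end{align*}
At $(w,y_1,y_2)=(\frac12,\frac12,-2)$ the last equation reads $\dot Q=3-\frac32Q$. Choose a ball $\mathcal N$ about this point on which $\dot Q>0$ at $Q=\frac32$ and $\dot Q<0$ at $Q=\frac52$. For small $\eps>0$ and $\sigma_0\in[\frac12,2]$, start from
\[
x_1=\eps,\qquad w=\tfrac12,\qquad y_1=\tfrac12-\sigma_0\eps,\qquad y_2=y_1-\tfrac52-4\eps^2 .
\]
The initial gains $k_1,k_2$ are positive, $Q(0)=2$ and $\sigma(0)=\sigma_0$.

While $\sigma\in[\frac12,2]$, we have $\int x_1^2\le2\eps$. While also $(w,y_1,y_2)\in\mathcal N$, we have $Q\in[\frac32,\frac52]$, and the derivatives of $w,y_1,y_2$ are $O(x_1^2)$. For small $\eps$, the ball is therefore not left before $\sigma$ leaves $[\frac12,2]$. Moreover $\dot\sigma<0$ at $\sigma=\frac12$ and $\dot\sigma>0$ at $\sigma=2$.

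The sets of $\sigma_0$ for which $\sigma$ exits through the lower and the upper endpoint are thus disjoint, nonempty and relatively open. By connectedness, some $\sigma_0$ belongs to neither. For this value, $x_1(t)\ge1/(\eps^{-1}+2t)$ for all $t\ge0$.

Take $x_3(0)=0$ and $k_3(0)=1$. Then $x_3\ge0$ and $\frac{d}{dt}(x_3+k_3^2/2)=x_1$, which is not integrable. Since $x_3\to0$ by Theorem~\ref{thI}, we conclude that $k_3\to\infty$.
\end{example}

\begin{example}
With a bounded time-varying linear drift, any two exponents $p_1>p_2$ allow divergence. Let
\[
x_2=(1+t)^{-1/p_2},\qquad k_2=1+\log(1+t),\qquad x_1=k_2x_2,\qquad k_1=1+\int_0^tx_1^{p_1}.
\]
Then $\dot k_i=x_i^{p_i}$, and $k_1$ is bounded while $k_2$ is not. These functions solve $\dot x=(A(t)-K)x$ with the bounded matrix
\[
A(t)=\begin{bmatrix}k_1+\dot x_1/x_1&0\\1&\dot x_2/x_2\end{bmatrix}.
\]
\end{example}

\section{Distributed adaptive stabilization: System (II) case}

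\subsection{Stabilization up to the exponent four}

In the coordinates $y=B^{-1}x$, System (II) takes the form of System (I), but $k_i$ is driven by $(By)_i$ instead of $y_i$. The first alternative in the definition of compatibility is then lost.

\begin{theorem}\label{thII}
Suppose that one of the following conditions holds:
\begin{enumerate}
\item[(a)] $B$ is diagonally stable and $\phi_i(r)\le C(1+r^4)$ for all $i$;
\item[(b)] $B$ is an H-matrix with positive diagonal.
\end{enumerate}
Then every maximal solution of \eqref{II}, \eqref{law} is defined on $[0,\infty)$, and $(x(t),\xi(t))\to0$. If the law has orders $p_i$, the conclusions of Proposition~\ref{conv}(b) hold. In particular, all gains converge when the orders are equal.
\end{theorem}

\begin{proof}
By Lemma~\ref{facts}(a) and Proposition~\ref{conv}, it suffices to bound the solution on any interval of existence $[0,T)$ with $T<\infty$.

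In case (a), $y=B^{-1}x$ satisfies $\dot y=B^{-1}f-KBy$. Let $V=\frac12\sum_i\gamma_i|y_i|^2/k_i$. Using $\dot k_i\ge0$, $k_i\ge k_i(0)$ and \eqref{acc}, we obtain
\[
\dot V\le-2|y|^2+C\sqrt V\,(|y|+|\xi|).
\]
Hence $W=V+|\xi|^2$ satisfies $\dot W\le-|y|^2+CW$. So $W$ is bounded on $[0,T)$ and $y\in L^2(0,T)$. Put $\Sigma=\sum_ik_i$. Then $|y|^2\le CV\Sigma\le C\Sigma$, and therefore
\[
\dot\Sigma\le C(1+|y|^4)\le C+C|y|^2\Sigma .
\]
Gr\"onwall's inequality bounds $\Sigma$, and with it $y$.

In case (b) we use the weighted norm of \cite{SRLR}. By \eqref{H}, the function $N=\sum_i\alpha_i|x_i|$ satisfies, almost everywhere,
\[
\dot N\le C|f|-\sum_jk_j|x_j|\Big(\alpha_jb_{jj}-\sum_{i\ne j}\alpha_i|b_{ij}|\Big)\le C(N+|\xi|).
\]
Thus $x$ and $\xi$ are bounded on $[0,T)$, and so are the gains.
\end{proof}

This gives a decentralized counterpart of the Byrnes--Willems theorem.

\begin{corollary}
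Let $\dot z=\mathsf Az+\mathsf Bu$, $y=\mathsf Cz$ be a square minimum-phase plant with $\mathsf{CB}$ diagonally stable, and let $0<p\le4$. Under $u_i=-k_iy_i$, $\dot k_i=c_i|y_i|^p$, with $c_i,k_i(0)>0$, solutions are global, $z(t)\to0$, and all gains converge.
\end{corollary}

\begin{proof}
Since $\mathsf{CB}$ is invertible, a linear change of coordinates gives $\dot y=A_1y+A_2\xi+\mathsf{CB}u$ and $\dot\xi=A_0\xi+A_3y$. The matrix $A_0$ is Hurwitz by the minimum-phase property \cite{Il}. Apply Theorem~\ref{thII}(a).
\end{proof}

\subsection{Finite escape above the exponent four}

\begin{theorem}\label{escape}
For every $p>4$ and $c>0$ there are $n$ and a real circulant $n\times n$ matrix $B$ with $B+B^T\succ0$ such that
\[
\dot x=-BKx,\qquad\dot k_j=c|x_j|^p\qquad(d=1)
\]
has a solution on $[0,1)$, with positive gains, for which $x$ is unbounded and every $k_j(t)\to\infty$ as $t\to1$.
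\end{theorem}

The solution will be a self-similar wave travelling around a ring. We prescribe its low harmonics, and then solve for $B$ and the remaining harmonics.

For a $2\pi$-periodic function $X$, write $\langle X\rangle$ for its mean and $\hat X_m=\langle Xe^{-\ii m\theta}\rangle$. For real continuous $X\not\equiv0$ and $\eps\ge0$, define
\[
h_X=\frac{|X|^p}{\langle|X|^p\rangle},\qquad
g_{\eps,X}=\sum_{j\ne0}\frac{\widehat{(h_X)}_j}{\ii j+\eps}\,e^{\ii j\theta}.
\]
The function $g_{\eps,X}$ is real and solves $g'+\eps g=h_X-1$. By the Cauchy--Schwarz inequality, $\|g_{\eps,X}\|_\infty\le C\langle h_X^2\rangle^{1/2}$, and $g_{\eps,X}$ depends continuously on $(\eps,X)$ in the uniform norm. The next lemma, proved in the Appendix, provides the wave profile.

\begin{lemma}\label{profile}
For each $p>4$ there are $N$ and a real trigonometric polynomial $Y$ with $\langle Y^2\rangle\ge4$ such that $\hat Y_m\ne0$ exactly for $m\in\Lambda=\{m:1\le|m|\le N\}$, and
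\[
\rho_m:=\frac{\ii m\,\widehat{(g_{0,Y}Y)}_m}{\hat Y_m}\ \text{ is real and exceeds }\ \frac2p\qquad(m\in\Lambda).
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{escape}]
Let $n=2N+1$, and let $\mathcal B$ be the set of real continuous periodic $X$ with $\|X-Y\|_\infty\le1$. On $\mathcal B$ we have $\langle|X|^p\rangle\ge1$. Hence the coefficients $q_m=\widehat{(g_{\eps,X}X)}_m$ satisfy $\sum_m|q_m|^2\le C$, uniformly in $X\in\mathcal B$ and $\eps\ge0$.

\emph{Step 1: the profile equation.} For small $\eps$ and $X\in\mathcal B$, set
\begin{equation}\label{beta}
\beta_0=1,\qquad\beta_m=-\frac{(\ii m+2\eps/p)\hat Y_m}{\hat Y_m+\eps q_m}\quad(m\in\Lambda),
\end{equation}
and extend $\beta_m$ to $\mathbb Z$ with period $n$. Then $\beta_{-m}=\overline{\beta_m}$.

Let $m\notin\Lambda$. At $\eps=0$, the number $\ii m+\beta_m$ equals $\ii m+1$ if $n$ divides $m$, and is a nonzero multiple of $\ii n$ otherwise. The $\beta_m$ are bounded and change by $O(\eps)$, uniformly in $m$ and $X$. So for small $\eps$,
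\[
|\ii m+2\eps/p+\beta_m|\ge(1+|m|)/C\qquad(m\notin\Lambda).
\]
Consequently
\[
\Phi(X)=Y-\eps\sum_{m\notin\Lambda}\frac{\beta_mq_m}{\ii m+2\eps/p+\beta_m}\,e^{\ii m\theta}
\]
is real, depends continuously on $X$, and satisfies $\|\Phi(X)-Y\|_{H^1}\le C\eps$. For small $\eps>0$, the map $\Phi$ sends $\mathcal B$ into a compact subset of itself. Schauder's theorem gives a fixed point $X$, with $\|X-Y\|_\infty\le C\eps$ and $\hat X_m=\hat Y_m$ on $\Lambda$. By \eqref{beta} and the definition of $\Phi$,
\begin{equation}\label{fourier}
(\ii m+2\eps/p)\hat X_m+\beta_m(\hat X_m+\eps q_m)=0\qquad\text{for all }m\in\mathbb Z .
\end{equation}

\emph{Step 2: the matrix.} There are real $b_0,\dots,b_{n-1}$ with $\sum_lb_le^{2\pi\ii ml/n}=\beta_m$. Define $(Bx)_j=\sum_lb_lx_{j+l}$, with indices modulo $n$. The matrix $B$ is normal and its eigenvalues are the $\beta_m$. Since $X\to Y$ as $\eps\to0$, expanding \eqref{beta} gives
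\[
\operatorname{Re}\beta_m=\eps(\rho_m-2/p)+o(\eps)\qquad(m\in\Lambda).
\]
Fix $\eps>0$ so small that these real parts are positive and that $\kappa=1+\eps g_{\eps,X}>0$. As $\beta_0=1$, we have $B+B^T\succ0$.

\emph{Step 3: the solution.} By \eqref{fourier} and the definition of $g_{\eps,X}$,
\begin{equation}\label{wave}
X'+\frac{2\eps}{p}X=-\sum_lb_l\,(\kappa X)(\cdot+2\pi l/n),\qquad\kappa'+\eps\kappa=\eps h_X .
\end{equation}
In particular $X$ and $\kappa$ are $C^1$. With $s=1-t$, put
\[
\theta_j=\frac{2\pi j}{n}-\frac{\log s}{\eps},\qquad
x_j=\frac{s^{-2/p}X(\theta_j)}{(c\eps\langle|X|^p\rangle)^{1/p}},\qquad
k_j=\frac{\kappa(\theta_j)}{\eps s}.
\]
Since $\dot\theta_j=1/(\eps s)$, the first equation in \eqref{wave} gives $\dot x=-BKx$. The second gives $\dot k_j=h_X(\theta_j)/(\eps s^2)=c|x_j|^p$. Finally, $X$ is periodic and not identically zero, and $\min\kappa>0$. Hence $x$ is unbounded and $k_j\to\infty$ as $s\to0$.
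\end{proof}

\begin{remark}
By Theorem~\ref{thI}, the same matrix is $p$-stabilizing in System (I), so the two systems behave differently outside the H-matrix class. Also, $-B$ is robustly D-stable in the sense of \cite{CS}, because $B+B^T\succ0$ is an open condition. Robust stability for all constant positive diagonal gains therefore does not ensure that \eqref{power} stabilizes System (II).
\end{remark}

\section{Application to synchronization over signed directed networks}

Consider a leader $\dot s_0=F(t,s_0)$ and $n$ followers
\[
\dot s_i=F(t,s_i)-k_ix_i,\qquad x_i=\sum_{j=0}^na_{ij}(s_i-s_j),\qquad\dot k_i=c_i|x_i|^p ,
\]
with $s_i\in\R^d$ and $c_i,k_i(0)>0$. The map $F$ is continuous and globally Lipschitz in its second argument, uniformly in $t$. The weights $a_{ij}$ may have either sign and need not be symmetric. Let $B$ be the grounded Laplacian, with $b_{ii}=\sum_{j\ne i}a_{ij}$ (the sum includes $j=0$) and $b_{ij}=-a_{ij}$ for $i\ne j$.

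\begin{corollary}
Suppose that $B$ is diagonally stable and $0<p\le4$, or that $B$ is an H-matrix with positive diagonal and $p>0$. Then solutions are global, $s_i(t)-s_0(t)\to0$ for all $i$, and all coupling weights $k_i$ converge.
\end{corollary}

\begin{proof}
With $e_i=s_i-s_0$ we have $x=Be$. Hence $\dot x=f(t,x)-BKx$, where $f=B\,\big(F(t,s_0+e_i)-F(t,s_0)\big)_{i=1}^n$ and $e=B^{-1}x$. This drift satisfies $|f|\le C|x|$, so Theorem~\ref{thII} applies.
\end{proof}

\section{Conclusions}

For linearly bounded drifts, local power laws stabilize the state under diagonal stability of $B$. In System (I) this holds for all exponents. In System (II) it holds up to the exponent four, and fails for some $B$ at each larger exponent. In the stabilized cases, equal exponents guarantee convergent gains, and unequal exponents do not.

Two questions remain open. For a single matrix $B$ without structure, we have only placed the exact condition for System (I) between diagonal stability and the P-matrix property. Also, the constant in Theorem~\ref{peak} comes from a compactness argument, and we have not determined its growth with $n$.

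\section{Appendix}

\subsection{Proof of Proposition~\ref{conv}}

Constants may depend on the solution, but not on time, on the integer $m$, or on the parameter $\eta$ below, unless stated otherwise. Let $U$ be the set of indices with $k_i\to\infty$, let $S$ be its complement, and put $\underline k=\min_{i\in U}k_i$. If $U$ or $S$ is empty, the corresponding terms are omitted.

\emph{Step 1: fast and slow variables.} Define
\[
(v,z)=(x_U,\ x_S)\ \text{ in System (I)},\qquad
(v,z)=(B_{UU}^{-1}x_U,\ x_S-B_{SU}B_{UU}^{-1}x_U)\ \text{ in System (II)} .
\]
With $\zeta=\min\{|z|,|x_S|\}$, both choices satisfy $|v|+|z|\le C|x|$ and $|x|\le C(|v|+\zeta)$. In both cases the unbounded gains do not appear in $\dot z$; in System (II) they cancel. Since $K_S$ is bounded,
\[
|\dot z|\le C(|x|+|\xi|),\qquad
K_U^{-1}\dot v=-B_{UU}v+O(\zeta)+O\big((|x|+|\xi|)/\underline k\big).
\]
Put $u_i=\gamma_i\dot v_i/k_i$ for $i\in U$. By \eqref{acc} and Young's inequality, for all large $t$,
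\begin{equation}\label{fast}
|u|\le C(|v|+|z|+|\xi|),\qquad v^Tu\le-|v|^2+C\zeta^2+C|\xi|^2/\underline k^2 .
\end{equation}
The function $V=\frac12\sum_{i\in U}\gamma_i|v_i|^2/k_i$ satisfies $\dot V\le v^Tu$. It follows that $W=V+|z|^2+|\xi|^2$ satisfies $\dot W\le CW$ for large $t$.

\emph{Step 2: a recursion.} Let $E_m=(\int_m^{m+1}|x|^2)^{1/2}$. Choose a norm $|\cdot|_*$ in which $e^{A_0}$ contracts by a factor $\sigma\in(0,1)$. Variation of constants gives $C_0>0$ such that
\[
e_m:=|\xi(m)|_*+C_0E_m\quad\text{satisfies}\quad|\xi(m+1)|_*\le\sigma e_m,\qquad\sup_{[m,m+1]}|\xi|\le Ce_m .
\]
If $\xi$ is absent, take $e_m=E_m$ and $\sigma=\frac12$. Pick $t_m\in[m,m+1]$ with $|x(t_m)|\le E_m$, and let $J_m=[t_m,m+2]$. For large $m$ we have $W(t_m)\le Ce_m^2$, and therefore
\begin{equation}\label{slow}
|z|+|\xi|\le Ce_m\quad\text{on }J_m .
\end{equation}
Integrate $\dot V\le v^Tu$ over $J_m$. Using \eqref{fast}, \eqref{slow} and $V(t_m)\le Ce_m^2/\underline k(m)$, we find
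\begin{equation}\label{E}
E_{m+1}^2\le C\int_{J_m}(|v|^2+\zeta^2)\le\frac{Ce_m^2}{\underline k(m)}+C\int_{J_m}\zeta^2 .
\end{equation}

Fix $\eta\in(0,1)$. Let $\delta_m$ be the least $\delta\ge0$ for which $\{t\in[m,m+2]:|x_S|>\delta\}$ has measure at most $\eta$. Since $\zeta\le|x_S|$ and $\zeta\le|z|\le Ce_m$ on $J_m$,
\[
\int_{J_m}\zeta^2\le2\delta_m^2+C\eta e_m^2 .
\]
Insert this in \eqref{E}, choose $\eta$ small, and then take $m$ large. We obtain $e_{m+1}\le\sigma'e_m+C\delta_m$ for some $\sigma'<1$. For any fixed $\sigma''\in(\sigma',1)$ this implies, with a larger constant,
\begin{equation}\label{rec}
e_{m+1}\le\max\{\sigma''e_m,\ C\delta_m\}.
\end{equation}

By minimality of $\delta_m$, the inequality $|x_S|\ge\delta_m$ holds on a subset of $[m,m+2]$ of measure at least $\eta$. On this subset, $\sum_{i\in S}\dot k_i\ge\phi_*(\delta_m)$, where $\phi_*(r)=\min_i\phi_i(r/\sqrt n)$. The gains in $S$ are bounded, so $\sum_m\phi_*(\delta_m)<\infty$. Hence $\delta_m\to0$, and \eqref{rec} gives $e_m\to0$.

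If the law has orders $p_i$, then $\phi_*(r)\ge r^{\bar p}/C$ for small $r$, so $\sum_m\delta_m^{\bar p}<\infty$. Raising \eqref{rec} to the power $\bar p$ and summing gives $\sum_me_m^{\bar p}<\infty$.

\emph{Step 3: pointwise bounds.} Let $m$ be large, so that $|x(t_m)|<1$. Let $T\le m+2$ be maximal with $|x|\le1$ on $[t_m,T]$. On this interval $\dot k_i\le\phi_i(1)$. Thus $k_i(T)\le2k_i(t_m)$ for $i\in U$ once $m$ is large, and $k_i/\gamma_i$ is compatible with $v_i$.

By \eqref{fast} and \eqref{slow}, Theorem~\ref{peak} applies to $v$ on $[t_m,T]$, with any $\mu>Ce_m$ and with $L$ independent of $m$. Together with \eqref{slow}, it gives $|x|\le Ce_m$ there. For large $m$ this bound is less than $1$, so $T=m+2$. Therefore
\[
\sup_{[m+1,m+2]}(|x|+|\xi|)\le Ce_m .
\]
This proves (a) and the integrability assertion in (b).

Finally, $\dot k_i\le C|x|^{p_i}$ for large times. For large $t_0$ and $t\ge t_0$, H\"older's inequality gives
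\[
k_i(t)-k_i(t_0)\le C(t-t_0)^{1-p_i/\bar p}\Big(\int_{t_0}^\infty|x|^{\bar p}\Big)^{p_i/\bar p}.
\]
The last factor tends to zero as $t_0\to\infty$, which proves the assertions about the gains. \qed

\subsection{Proof of Lemma~\ref{profile}}

Since $p>4$, we can fix $a\ge10$ with
\begin{equation}\label{a}
\frac{a/2-1}{1+a}>\frac2p .
\end{equation}
Let $D_N=\sum_{|l|\le N}e^{\ii l\theta}$ be the Dirichlet kernel, with $N$ large, and put
\[
Y=D_N-1+2a\cos\theta .
\]
Then $\hat Y_{\pm1}=1+a$ and $\hat Y_m=1$ for $2\le|m|\le N$. All other coefficients vanish, and $\langle Y^2\rangle\ge4$. The function $h=h_Y$ is even and nonnegative with mean one, so $\hat h_j=\hat h_{-j}\in[-1,1]$. Put $\delta=1-\hat h_1=\langle(1-\cos\theta)h\rangle$.

\emph{Step 1: $h$ is concentrated.} Let $I_r=\langle|D_N|^r\rangle$ and $n=2N+1$. Parseval's identity gives $I_2=n$ and $I_4=(2n^3+n)/3$. The function $r\mapsto I_r$ is log-convex, so $I_{p-2}/I_p\le I_2/I_4$. Since $(1-\cos\theta)D_N^2=2\sin^2(n\theta/2)\le2$,
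\[
\langle(1-\cos\theta)|D_N|^p\rangle\le2I_{p-2}\le\frac{3I_p}{4N^2}.
\]
We have $|Y-D_N|\le1+2a$. Minkowski's inequality, applied to the numerator and the denominator of $\delta$, yields
\[
\delta^{1/p}\le\frac{(3I_p/4N^2)^{1/p}+1+2a}{I_p^{1/p}-1-2a}.
\]
As $I_p^{1/p}\ge I_4^{1/4}\ge N^{3/4}$, the quantity $(I_p/N^2)^{1/p}$ tends to infinity. Hence $\limsup_{N\to\infty}N^2\delta\le\frac34$, and $(N+1)^2\delta\le\frac45$ for large $N$. From $1-\cos j\theta\le j^2(1-\cos\theta)$ we obtain
\begin{equation}\label{hj}
\hat h_j\ge1-j^2\delta\ \text{ for all }j,\qquad\hat h_j\ge\tfrac15\ \text{ for }|j|\le N+1 .
\end{equation}

\emph{Step 2: the ratios.} By definition,
\[
\hat Y_m\rho_m=m\sum_{l\ne m}\frac{\hat h_{m-l}}{m-l}\,\hat Y_l .
\]
Thus $\rho_m$ is real and even in $m$. Let $1\le m\le N$. In the contribution of $D_N$, the terms with opposite values of $m-l$ cancel. This leaves
\[
\hat Y_m\rho_m=m\sum_{j=N-m+1}^{N+m}\frac{\hat h_j}{j}-\hat h_m+am\Big(\frac{\hat h_{m+1}}{m+1}+\frac{\hat h_{m-1}}{m-1}\Big),
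\]
where the last fraction is omitted if $m=1$. The sum has $2m$ indices, with mean $N+\frac12$. By \eqref{hj} and the convexity of $1/j$, it is at least
\[
2m\Big(\frac1{N+\frac12}-\big(N+\tfrac12\big)\delta\Big)\ge0 .
\]
For $2\le m\le N$, \eqref{hj} now gives $\rho_m\ge-1+a/5\ge1>2/p$. For $m=1$ it gives
\[
\rho_1\ge\frac{a(1-4\delta)/2-1}{1+a}.
\]
Since $\delta\to0$ as $N\to\infty$, this exceeds $2/p$ for large $N$ by \eqref{a}. \qed

\end{document}
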